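# Rigidity of AKKT Regularity for Nonlinear Inequality Constraints in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box constraints in Lebesgue spaces violate Robinson's constraint qualification but are AKKT regular. We determine how far this extends to nonlinear systems $G(x)\le b$, where $G$ is a continuously Fréchet differentiable mapping from a Banach space into $L^p(\Omega)$, $1<p<\infty$, and $\Omega$ carries Lebesgue measure. For analytic $G$, a point is AKKT regular for all nearby bounds that keep it feasible if and only if Robinson's condition holds modulo finitely many *linear* identities. These identities hold for all nearby $x$ and couple the values of $G(x)$ at boundedly many points of $\Omega$ at a time. Without analyticity, the same condition characterizes uniform error bounds and the existence of uniformly bounded multipliers. If Guignard's condition holds on an open set of feasible pairs $(x,b)$, the new condition holds on an open, dense subset, and on the whole set if the differences $G'(x)-G'(x')$ are compact.

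**Key words.** Asymptotic KKT Regularity, Constraint Qualifications, Constant Rank, Error Bounds, Lebesgue Spaces

**AMS subject classifications.** 49K27, 90C31, 90C48

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\le b\ \text{ a.e. in }\Omega. \tag{P$_b$}$$

Throughout, $X$ is a real Banach space, $Y:=L^p(\Omega)$ with $1<p<\infty$, $b\in Y$, and $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are continuously Fréchet differentiable. The set $\Omega$ is a finite disjoint union of Borel subsets of Euclidean spaces with positive Lebesgue measure. Thus, finite systems of constraints, including two-sided ones, are covered. The feasible set is denoted by $\mathcal F_b$.

The Robinson–Zowe–Kurcyusz constraint qualification (RZKCQ) [19, 20] fails for box constraints in $Y$. Börgens, Kanzow, Mehlitz, and Wachsmuth [6] therefore transferred the weaker concept of asymptotic KKT (AKKT) regularity [3] to Banach spaces. They verified it for box constraints in $L^2$, and for equality constraints whose derivative has a locally uniformly positive reduced minimum modulus. The latter is a constant rank condition, and their accompanying talk asks for a counterpart for inequalities. Further sufficient conditions for infinite-dimensional problems appear in [5, 14], and AKKT-based conditions for continuous-time and control problems in [16, 17].

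This raises the question of which nonlinear inequality systems are actually gained by going beyond RZKCQ. In finite dimensions, constant rank conditions [2, 11] admit curved dependencies. For example, $G(x)=(x,-x-x^3)$ satisfies them near the origin, although no nontrivial linear combination of its components is constant.

We show that curved dependencies disappear in $L^p$ as soon as the bound $b$ may be perturbed. For analytic $G$, AKKT regularity for all nearby bounds forces every positive dependence among the active linearized constraints to be an exact linear identity of $G$ itself. Modulo such identities, RZKCQ must hold (Theorem 3.4). For merely continuously differentiable $G$, the same structure is equivalent to the inequality version of the reduced minimum modulus condition (Theorem 3.3). In this sense, the constant rank question is answered for (P$_b$). Even Guignard's condition leads to this structure on an open, dense set, and everywhere for compact nonlinearities (Theorem 3.5).

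Several ideas are borrowed. Our analysis of the linearization adapts the finite-dimensional theory of Hoffman constants [10, 15], in particular the surjective index sets of [18] and conformal circuit decompositions, see [8]. Its use of random measures is in the spirit of [12]. The central nonlinear step builds on the classical fact that a Fréchet differentiable superposition operator from $L^p$ to itself is affine, see [4]. Note, however, that $G$ is not assumed to have any pointwise structure.

Section 2 collects notation and tools. Section 3 states the main results, and Section 4 derives the consequences of the new condition. Section 5 prepares the converse by analyzing the linearized constraints, and Section 6 proves the nonlinear rigidity. Examples and final remarks follow in Sections 7 and 8.

## 2. Preliminaries

Let $\mu$ be Lebesgue measure and $q$ the conjugate exponent, so that $Y^*=L^q(\Omega)$. We write $Y_+$ and $Y_+^*$ for the nonnegative cones, $y_\pm:=\max(\pm y,0)$, and $\operatorname{supp}\lambda:=\{\lambda\ne0\}$. All subsets of $\Omega$ are Borel, and
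$$\Lambda(E):=\{\lambda\in Y_+^*\mid \lambda=0\text{ a.e. outside }E\}.$$

We call $(x,b)$ a *feasible pair* if $x\in\mathcal F_b$. The set of feasible pairs carries the topology of $X\times Y$. A *multiplier* at such a pair is an element $\lambda\in\Lambda(\{G(x)=b\})$ with $f'(x)+G'(x)^*\lambda=0$. Following [6], we set
$$\mathcal M_b(x,r):=\{G'(x)^*\lambda\mid \lambda\in Y_+^*,\ \langle\lambda,b-G(x)\rangle\le r\}.$$

A feasible pair is *s-AKKT regular* if $x_k\to x$, $r_k\searrow0$, and $\mathcal M_b(x_k,r_k)\ni v_k\to v$ imply $v\in\mathcal M_b(x,0)$. It is *sw-AKKT regular* if this remains true for weak\* convergence of $v_k$.

Guignard's condition (GCQ) says that $\mathcal M_b(x,0)$ is the polar of the weak tangent cone to $\mathcal F_b$ at $x$. Abadie's condition (ACQ) says that the tangent cone equals the linearization cone and has the polar $\mathcal M_b(x,0)$. It implies GCQ. RZKCQ means that every sufficiently small $y\in Y$ admits some $d$ with $\|d\|\le1$ and $G'(x)d\le y+b-G(x)$.

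Besides convex analysis, Ekeland's principle, and the Lyusternik–Graves theorem [7], we use the following results.

- *Open mapping theorem* [20]. If a bounded linear operator maps a closed, convex cone onto a Banach space, then every $v$ has a preimage in the cone of norm at most $C\|v\|$.
- *Kantorovich's theorem* [1]. Suppose that every element of $L^q(E)$ is dominated by an element of a given subspace. Then each positive functional on this subspace is represented by an element of $L^p_+(E)$.
- *Sunflower lemma* [9]. Among more than $N!\,n^N$ distinct sets of size at most $N$, there are $n$ whose pairwise intersections coincide.
- *Borel sets* [13]. In standard Borel spaces, injective Borel mappings have Borel images and inverses. A Borel set with countable sections is a countable union of Borel graphs. Regular conditional distributions exist, and all nonatomic probability measures are isomorphic.

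## 3. RZKCQ Modulo Stencils

A *transfer* on $B\subset\Omega$ is an injective Borel mapping $\sigma\colon B\to\Omega$ which preserves null sets in both directions. It induces the operator
$$J_\sigma\colon Y\to L^p(B),\qquad J_\sigma y:=\Big(\frac{d(\mu\circ\sigma)}{d\mu}\Big)^{1/p}\,y\circ\sigma .$$
The adjoint $J_\sigma^*$ is an isometric order isomorphism from $L^q(B)$ onto $L^q(\sigma(B))\subset Y^*$.

**Definition 3.1.** A *stencil* is an operator $\sum_{i=1}^k a_iJ_{\sigma_i}$, where the $\sigma_i$ are transfers on a common set and the measurable weights satisfy $c\le a_i\le1$ for some $c>0$. A *stencil operator* $R$ is a finite, possibly empty, tuple of stencils. We set
$$D_R:=\{y\in Y\mid Ry\ge0\},\qquad W_R:=\{R^*\varphi\mid\varphi\ge0\}.$$

Since $R^*$ is bounded below on nonnegative functions, $W_R$ is closed. Hence, it consists exactly of the functionals which are nonnegative on $D_R$.

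**Definition 3.2.** A feasible pair $(\bar x,\bar b)$ satisfies *RZKCQ modulo stencils* if there are a stencil operator $R$ and $\rho>0$ such that

- **(R1)** $R\circ G$ is constant near $\bar x$, and
- **(R2)** every $y\in D_R$ with $\|y\|\le\rho$ admits some $d$ with $\|d\|\le1$ and $G'(\bar x)d\le y+\bar b-G(\bar x)$.

For empty $R$, this is RZKCQ. For two-sided constraints $G=(H,-H)$ with surjective $H'(\bar x)$, it holds with $R(y_1,y_2)=y_1+y_2$, as one sees by solving $H'(\bar x)d=y_1$. Box constraints correspond to $H=\mathrm{id}$.

**Theorem 3.3.** *For a feasible pair $(\bar x,\bar b)$, the following are equivalent.*

*(a) RZKCQ modulo stencils holds at $(\bar x,\bar b)$.*

*(b) There are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar b$ such that*
$$\operatorname{dist}(x,\mathcal F_b)\le\kappa\|(G(x)-b)_+\|$$
*for all $x\in U$ and all $b\in V$ with $\mathcal F_b\cap U\neq\emptyset$.*

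*(c) There is $\kappa>0$ such that, for all feasible pairs $(x,b)$ near $(\bar x,\bar b)$ and every $f$ for which $x$ is a local minimizer of* (P$_b$)*, there is a multiplier with $\|\lambda\|\le\kappa\|f'(x)\|$.*

*In this case, all feasible pairs near $(\bar x,\bar b)$ are sw-AKKT regular and satisfy ACQ.*

For equality constraints, the bound in (c) is the one supplied by the reduced minimum modulus condition of [6]. The next two results require no quantitative assumption.

**Theorem 3.4.** *Let $(\bar x,\bar b)$ be a feasible pair, and let $G$ be real analytic near $\bar x$. Then (a)–(c) are equivalent to the following statement.*

*(d) The pair $(\bar x,b)$ is s-AKKT regular for all $b\ge G(\bar x)$ near $\bar b$.*

**Theorem 3.5.** *Let $\mathcal O$ be a relatively open set of feasible pairs, each of which satisfies GCQ or is s-AKKT regular. Then RZKCQ modulo stencils holds on an open, dense subset of $\mathcal O$. It holds at every $(\bar x,\bar b)\in\mathcal O$ for which $G'(x)-G'(\bar x)$ is compact for all $x$ near $\bar x$.*

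A change of density followed by a measure isomorphism identifies $Y$ with $L^p(0,1)$ and preserves norm, order, and stencils. In Sections 4–6, we therefore assume $\Omega=[0,1]$. We abbreviate
$$A:=G'(\bar x),\qquad \bar s:=\bar b-G(\bar x),\qquad E_0:=\{\bar s=0\}.$$

## 4. Consequences of the New Condition

**Lemma 4.1.** *For each stencil operator $R$, there is $C>0$ such that every $y\in D_R$ admits $\hat y\in D_R$ with $\hat y\le y$ and $\|\hat y\|\le C\|y_-\|$.*

*Proof.* For each stencil $R_n$ of $R$ and each of its transfers $\sigma$, take the function $u\ge0$ which is supported in the image of $\sigma$ and solves $J_\sigma u=c^{-1}R_ny_-$. Let $z$ be the sum of these functions, and put $\hat y:=\min(y,z)$. The norm bound is clear.

Consider $R_n\hat y$ at a point $\omega$. If $\hat y=y$ at all points $\sigma_i(\omega)$, it equals $R_ny(\omega)\ge0$. Otherwise, one of its terms is at least $R_ny_-(\omega)$, while the others sum to at least $-R_ny_-(\omega)$. ∎

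**Proposition 4.2.** *In Theorem 3.3, (a) ⇒ (b) ⇒ (c), and (a) implies the final assertion.*

*Proof.* Assume (a) and put $\gamma:=C/\rho$. Choose an open ball $U_0$ around $\bar x$ on which $RG$ is constant, and a neighborhood $V$ of $\bar b$, such that
$$\|G'(x)-A\|\le\tfrac1{4\gamma},\qquad \|b-G(x)-\bar s\|\le\tfrac1{4\gamma}\qquad\text{on }U_0\times V. \tag{4.1}$$
Let $b\in V$ satisfy $b-G(\bar x)\in D_R$. This is the case if $\mathcal F_b$ meets $U_0$.

*Error bound.* We use Robinson's iteration. For $x\in U_0\setminus\mathcal F_b$, put $y:=b-G(x)\in D_R$ and $\theta:=\gamma\|y_-\|\le1/4$. Applying (R2) to $(1-\theta)\hat y/\theta$ and scaling gives $d$ with
$$\|d\|\le\theta,\qquad Ad\le y+\theta(\bar s-y).$$
If $x+d\in U_0$, then (4.1) yields $\|(G(x+d)-b)_+\|\le\|y_-\|/2$. For $(x,b)$ close enough to $(\bar x,\bar b)$, the iterates remain in $U_0$ and converge to a point of $\mathcal F_b$ within distance $2\gamma\|y_-\|$ of $x$. This proves (b).

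*(b) ⇒ (c).* We may assume $f'(x)\ne0$. Then $f$ is Lipschitz near $x$ with constant $L:=2\|f'(x)\|$. By (b), $x$ locally minimizes $f+L\kappa\|(G(\cdot)-b)_+\|$. Fermat's rule gives a multiplier of norm at most $L\kappa$.

*AKKT regularity.* Given $\lambda\ge0$, let $\lambda'$ have minimal norm subject to $\lambda'\ge0$ and $\lambda-\lambda'\in W_R$. Put $\beta:=\gamma(\|A^*\lambda'\|+\langle\lambda',\bar s\rangle)$. By (R2) and Lemma 4.1,
$$\langle\lambda',y\rangle\ge\langle\lambda',\hat y\rangle\ge-\beta\|y_-\|\qquad\forall y\in D_R.$$
The convex sum rule at $y=0$ gives $\lambda''\ge0$ with $\lambda'-\lambda''\in W_R$ and $\|\lambda''\|\le\beta$. Minimality implies $\|\lambda'\|\le\beta$.

For $x\in U_0$, the elements of $W_R$ are annihilated by $G'(x)^*$ and are nonnegative on $b-G(x)$. Thus, if $\lambda$ represents $v\in\mathcal M_b(x,r)$, so does $\lambda'$, and (4.1) yields
$$\|\lambda'\|\le2\gamma(\|v\|+r).$$
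Passing to weak limits of these bounded multipliers proves sw-AKKT regularity.

The same bound and the Krein–Šmulian theorem show that $\mathcal M_b(x,0)$ is weak\* closed at feasible pairs, so it is the polar of the linearization cone. By (b), this cone equals the tangent cone. Hence, ACQ holds. ∎

**Remark 4.3.** For $b$ near $\bar b$, the proof shows that $G(x)\le b$ is solvable in $U_0$ exactly if $R(b-G(\bar x))\ge0$. The attainable bounds of the nonlinear system thus locally form a translated convex cone.

## 5. The Linearized Constraints

### 5.1. Uniform Bounds on Multipliers

Let $T\colon Y^*\to Z$ be a bounded linear operator into a Banach space. Put
$$\mathcal K(E):=T\Lambda(E),\qquad W(E):=\Lambda(E)\cap\ker T,\qquad W:=W(\Omega).$$
We call $E$ *free* if $T^*z>0$ a.e. on $E$ for some $z\in Z^*$. In this case, $W(E)=\{0\}$.

We say that $(H_\kappa)$ *holds on* $E$ if every $\lambda\in\Lambda(E)$ admits $\lambda'$ with
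$$0\le\lambda'\le\lambda,\qquad T\lambda'=T\lambda,\qquad\|\lambda'\|\le\kappa\|T\lambda\|.$$
We then write $c_0:=1+\kappa\|T\|$ and $N:=\lfloor c_0^q\rfloor$. Applying $(H_\kappa)$ to $\lambda=w-u$ and setting $w':=u+\lambda'$ gives
$$w\in W(E),\ 0\le u\le w\ \Longrightarrow\ \exists w'\in W\colon\ u\le w'\le w,\ \|w'\|\le c_0\|u\|. \tag{5.1}$$

**Lemma 5.1.** *Let $\lambda\in Y_+^*$.*

*(i) There are $0\le\nu_k\le\lambda$ with free supports and $T\nu_k\to T\lambda$.*

*(ii) Suppose that each $\nu\in\Lambda(\operatorname{supp}\lambda)$ with $T\nu$ sufficiently close to $T\lambda$ admits $\nu'\in\Lambda(\operatorname{supp}\nu)$ with $T\nu'=T\nu$ and $\|\nu'\|\le n$. Then there is $0\le\lambda'\le\lambda$ with $T\lambda'=T\lambda$ and $\|\lambda'\|\le n$.*

*Proof.* (i) Let $\nu_k$ minimize $\int\nu+k\|T\nu-T\lambda\|$ over $0\le\nu\le\lambda$. Then $T\nu_k\to T\lambda$, and the optimality condition gives $z$ with $T^*z\ge1$ on $\operatorname{supp}\nu_k$.

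(ii) Fix $y\in Y_+$. For $\eta>0$, let $\nu$ minimize
$$\langle\nu,y\rangle+\eta\|\nu\|+\eta^{-1}\|T\nu-T\lambda\|$$
over $\Lambda(\operatorname{supp}\lambda)$. Then $T\nu\to T\lambda$ as $\eta\to0$. The optimality condition gives $z\in Z^*$ and $e\in Y$ with $\|e\|\le\eta$, $\langle\nu,e\rangle=\eta\|\nu\|$, and $y+e+T^*z=0$ on $\operatorname{supp}\nu$. Therefore,
$$\langle\nu',y+e\rangle=\langle\nu,y+e\rangle\le\langle\lambda,y\rangle+\eta\|\lambda\|.$$
In the limit, the weakly compact, convex set $S:=\{\nu'\ge0\mid T\nu'=T\lambda,\ \|\nu'\|\le n\}$ contains an element with $\langle\nu',y\rangle\le\langle\lambda,y\rangle$. Since $y\ge0$ was arbitrary, separation yields $\lambda\in S+Y_+^*$. ∎

**Lemma 5.2.** *Suppose that every nonzero element of $W(E)$ dominates a nonzero element of $W$ on whose support $(H_\kappa)$ holds. Given a finite partition of $\Omega$, every $w\in W(E)$ is a sum $\sum_Iw_I$, where $I$ runs through the families of at most $N$ cells and $w_I\in W(\bigcup I)$.*

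*Proof.* By weak compactness, we can maximize $\int\sum_Iw_I$ subject to $\sum_Iw_I\le w$. Suppose that the remainder is nonzero, and take an element below it as in the assumption. Among the nonzero elements of $W$ below that element, let $u$ meet the fewest cells.

If $u$ meets the cell $Q$, apply (5.1) to $u\chi_Q\le u$. The difference $u-w'$ meets fewer cells and thus vanishes, so $\|u\|\le c_0\|u\chi_Q\|$. Summing $q$-th powers shows that $u$ meets at most $N$ cells. This contradicts maximality. ∎

**Proposition 5.3.** *Suppose that, for subsets of a given set $\Omega_0$,*
$$\text{each }\mathcal K(E)\text{ is closed},\qquad E_k\downarrow E\ \Longrightarrow\ \bigcap_k\mathcal K(E_k)=\mathcal K(E). \tag{5.2}$$
*Then $(H_\kappa)$ holds on $\Omega_0$ for some $\kappa$.*

*Proof.* We work in $\Omega_0$ and write $\Omega$ for it.

*Step 1: there are $\kappa,\delta>0$ such that $(H_\kappa)$ holds on all sets of measure at most $\delta$.* Let
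$$\mathcal D:=\{(s,v)\in Y_+\times Z\mid v\in\mathcal K(\{s=0\})\}.$$
This is the zero set of the upper semicontinuous function $\inf_{\lambda\ge0}(\|T\lambda-v\|+\langle\lambda,s\rangle)$. Indeed, let $T\lambda_k\to v$ and $\langle\lambda_k,s\rangle\to0$. Along a subsequence, $F_k:=\{s>0,\ \lambda_k>2^{-k}\}$ has measure at most $2^{-k}$. Then $v\in\mathcal K(\{s=0\}\cup\bigcup_{j\ge k}F_j)$ for all $k$, and (5.2) gives $(s,v)\in\mathcal D$.

Hence, $\mathcal D$ is a $G_\delta$ set and thus a Baire space. It is the union of the closed sets
$$\mathcal D_n:=\{(s,T\lambda)\mid s\ge0,\ \lambda\ge0,\ \|\lambda\|\le n,\ \langle\lambda,s\rangle=0\}.$$
So there are $(s_0,v_0)\in\mathcal D$, $n$, and $\varepsilon>0$ such that $\mathcal D_n$ contains all $(s,v)\in\mathcal D$ with $\|s-s_0\|<\varepsilon$ and $\|v-v_0\|<\varepsilon$. Using $s:=(s_0+t)\chi_{\Omega\setminus\operatorname{supp}\nu}$ with small $t>0$ to verify the assumption of Lemma 5.1(ii), we obtain
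$$\lambda\ge0,\ \operatorname{supp}\lambda\text{ free},\ \|s_0\chi_{\operatorname{supp}\lambda}\|<\varepsilon,\ \|T\lambda-v_0\|<\varepsilon\ \Longrightarrow\ \|\lambda\|\le n. \tag{5.3}$$
By Lemma 5.1(i), there are $\lambda_0\in\Lambda(\{s_0=0\})$ and $z_0$ with $\|T\lambda_0-v_0\|<\varepsilon$ and $T^*z_0>0$ on $\operatorname{supp}\lambda_0$.

Suppose that the claim fails. By Lemma 5.1(i) and weak compactness, there are $u_k\ge0$ with free supports of measure at most $2^{-k}$ such that $\|u_k\|=n+1$ and $Tu_k\to0$. Put
$$S_k:=\bigcup_{j\ge k}\operatorname{supp}u_j,\qquad \mathcal Y_k:=\{T^*z\mid T^*z\ge0\text{ on }S_k\}.$$
If $\nu\in Y^*$ is nonnegative on all the increasing cones $\mathcal Y_k$, the bipolar theorem gives $T\nu\in\bigcap_k\mathcal K(S_k)=\{0\}$. Hence, there are $y_k\in\mathcal Y_k$ with $y_k\to T^*z_0$. Since $\operatorname{supp}u_k$ is free, a small perturbation within the range of $T^*$ makes $y_k$ positive there.

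Now $\lambda_0\chi_{\{y_k>0\}}\to\lambda_0$. Thus, $\lambda_0\chi_{\{y_k>0\}}+u_k$ satisfies the premises of (5.3) for large $k$. Its norm is at least $n+1$, a contradiction.

Call a function *narrow* if its support has measure at most $\delta$.

*Step 2: if $W(E)$ has no nonzero narrow element, then*
$$\|\lambda\|\le\kappa_1\Big(\|T\lambda\|+\int\lambda\Big)\qquad\forall\lambda\in\Lambda(E). \tag{5.4}$$
Put $M:=\delta^{-1}\int\lambda$. The function $u:=\lambda\chi_{\{\lambda>M\}}$ is narrow, so Step 1 and the assumption give $\|u\|\le\kappa\|Tu\|$. Since $\|\lambda-u\|\le M$, (5.4) follows.

If $W=\{0\}$, we even have $\|\lambda\|\le\kappa_2\|T\lambda\|$ on $Y_+^*$. Otherwise, a normalized nonnegative sequence with $T\lambda_k\to0$ would converge weakly to zero and contradict (5.4).

*Step 3: every nonzero $w\in W$ dominates a nonzero narrow element of $W$.* First, for $E=\operatorname{supp}w$, the set $\Lambda(E)-[0,\infty)w$ is dense in $L^q(E)$. By closedness,
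$$\mathcal K(E)=TL^q(E)\quad\text{whenever $E$ is the support of an element of }W. \tag{5.5}$$

It suffices to find a nonzero narrow $w_1\in W(\operatorname{supp}w)$. Indeed, applying $(H_\kappa)$ to $\lambda=\min(w_1,Mw)$ with large $M$ then gives the desired element $(\lambda-\lambda')/M$.

Suppose that there is no such $w_1$. By (5.4), the sets $S(E):=\{u\in W(E)\mid\int u=1\}$ are weakly compact for $E\subset\operatorname{supp}w$. Their nonemptiness is preserved under decreasing countable intersections. By exhaustion, there is a set $E$, minimal up to null sets, with $S(E)\ne\emptyset$. All elements of $S(E)$ have support $E$.

By (5.5), every element of $\Lambda(E)$ is dominated by an element of $W(E)$. As $\mu$ is nonatomic, $S(E)$ cannot be a singleton. Choose $y\in Y$ which is nonconstant on $S(E)$, and subtract a constant so that its minimum over $S(E)$ is zero. This minimum is attained at some $u_0$. By Kantorovich's theorem, $y$ agrees on $\ker T\cap L^q(E)$ with a nonzero $s\in L^p_+(E)$. Then $\langle u_0,s\rangle=0$ contradicts $\operatorname{supp}u_0=E$.

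*Step 4: conclusion.* Apply Lemma 5.2 with a fixed partition into cells of measure at most $\delta/N$. Given $0\le u\le w\in W$, use (5.1) for each $uw_I/w\le w_I$ and add the results. This proves (5.1) on $\Omega$ with a larger constant.

By separability, some element of $W$ has a support $E^*$ containing all other such supports. By (5.5), $Z_0:=\mathcal K(E^*)$ is a closed subspace. The induced operator $L^q(\Omega\setminus E^*)\to Z/Z_0$ inherits (5.2), since $\mathcal K(E)+Z_0=\mathcal K(E\cup E^*)$. By maximality of $E^*$, its kernel has no nonzero nonnegative element. Steps 1 and 2 for this operator give
$$\|\lambda\chi_{\Omega\setminus E^*}\|\le\kappa_2\|T\lambda\|\qquad\forall\lambda\ge0.$$
The open mapping theorem now provides $\nu\in\Lambda(E^*)$ with $T\nu=-T(\lambda\chi_{E^*})$ and $\|\nu\|\le\kappa_3\|T\lambda\|$. Apply (5.1) to $\nu\le\lambda\chi_{E^*}+\nu\in W$. Then $\lambda':=\lambda\chi_{\Omega\setminus E^*}+w'-\nu$ has the required properties. ∎

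We now return to the nonlinear system and take $T:=A^*$.

**Corollary 5.4.** *Suppose that, for all $b\ge G(\bar x)$ near $\bar b$, the pair $(\bar x,b)$ satisfies GCQ or is s-AKKT regular. Then there are $\kappa,\delta>0$ such that*
$$(H_\kappa)\text{ holds on }E_0\cup F\text{ whenever }\mu(F)\le\delta. \tag{U}$$

*Proof.* Choose $\varepsilon>0$ such that the assumption holds for $\|b-\bar b\|\le2\varepsilon$, and let $\|\bar s\chi_{\Omega_0}\|\le\varepsilon$. We may use $b=G(\bar x)+s$ whenever $0\le s\le\varepsilon$ on $\Omega_0$ and $s=\bar s+\varepsilon$ elsewhere. Under either assumption, $\mathcal M_b(\bar x,0)=\mathcal K(\{s=0\})$ is closed. This gives the first part of (5.2).

For the second part, let $\Omega_0=E_1\supset E_2\supset\dots$ have intersection $E$, and let $v=T\lambda_k$ with $\lambda_k\in\Lambda(E_k)$. Choose $r_k\searrow0$ with
$$\|\lambda_k\|\,\|G(x)-G(\bar x)-A(x-\bar x)\|\le\|x-\bar x\|/k\qquad\text{for }\|x-\bar x\|\le r_k.$$
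Put $s:=0$ on $E$ and $s:=\eta_k$ on $E_k\setminus E_{k+1}$, where $\eta_k\in(0,\varepsilon]$ decreases so fast that $\langle\lambda_k,s\rangle\le r_{k+1}/k$. Then s-AKKT regularity gives $v\in\mathcal K(E)$.

Moreover, each $x\in\mathcal F_b$ with $r_{k+1}<\|x-\bar x\|\le r_k$ satisfies $\langle v,x-\bar x\rangle\le2\|x-\bar x\|/k$. Thus, $v$ is polar to the weak tangent cone, and GCQ gives $v\in\mathcal K(E)$ as well. So Proposition 5.3 applies to $\Omega_0$.

If (U) failed, $(H_k)$ would fail on sets $E_0\cup F_k$ with $\mu(F_k)\le2^{-k}$. For large $m$, the choice $\Omega_0:=E_0\cup\bigcup_{k\ge m}F_k$ would give a contradiction. ∎

### 5.2. Construction of the Stencils

**Proposition 5.5.** *Assume* (U) *for $T=A^*$. Then there is a stencil operator $R$ with $RA=0$ which satisfies* (R2). *Moreover, the domain of each of its stencils is covered by countably many sets $B$ on which the restricted stencil $R_B=\sum_{i=1}^ka_iJ_{\sigma_i}$ has the following properties: the sets $\sigma_i(B)$ are disjoint, their union $E$ has measure at most $\delta$, and*
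$$\sum_ia_i^q=1,\qquad a_i\ge1/c_0,\qquad W(E)=R_B^*L^q_+(B). \tag{5.6}$$

*Proof.* Fix a countable $\mathbb Q$-linear space $\mathcal V$ of Borel functions $\Omega\to\mathbb R$ whose classes form a dense subset of $AX$. A finite set $S\subset\Omega$ is *dependent* if some nonzero $\alpha\ge0$ satisfies $\sum_{\omega\in S}\alpha_\omega v(\omega)=0$ for all $v\in\mathcal V$. Otherwise, Gordan's theorem gives $v\in\mathcal V$ which is positive on $S$.

A *circuit* is a minimal dependent set. Its coefficients are positive and unique up to scaling, and every nonnegative relation is a sum of circuit relations. Both facts follow by subtracting multiples of relations until a coefficient vanishes. The set $\mathcal C_k\subset\Omega^k$ of ordered circuits and their coefficients $\alpha_i$, normalized to sum to one, are Borel. Indeed, the pairs $(\omega,\alpha)$ form a Borel set which projects injectively onto $\mathcal C_k$.

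Using rational intervals and positivity sets of functions in $\mathcal V$, we cover $\mathcal C_k$ by countably many products $E_1\times\dots\times E_k$ such that
$$\text{the }E_i\text{ are disjoint},\quad \mu\Big(\bigcup_iE_i\Big)\le\delta,\quad \bigcup_{i\ne j}E_i\text{ is free for each }j. \tag{5.7}$$
For such sets and $w\in W(\bigcup_iE_i)$, apply (5.1) to $w\chi_{E_j}\le w$. The difference $w-w'$ has free support and vanishes. Hence,
$$\|w\|\le c_0\|w\chi_{E_j}\|. \tag{5.8}$$

A *chart* is a mapping $\sigma=(\sigma_1,\dots,\sigma_k)\colon B\to\mathcal C_k$ whose components are transfers, with $\sigma_1=\mathrm{id}$ and with images satisfying (5.7). After multiplication by a positive function, $\sum_i\alpha_i\,y\circ\sigma_i$ takes the form
$$R_\sigma y=\sum_ia_iJ_{\sigma_i}y,\qquad \sum_ia_i^q=1.$$
We have $R_\sigma A=0$, and $R_\sigma^*$ is an isometry. Inserting $w=R_\sigma^*\varphi$ in (5.8) gives $\|\varphi\|\le c_0\|a_j\varphi\|$ for all $\varphi\ge0$. Discarding null sets, we obtain $a_j\ge1/c_0$ and $k\le N$.

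*Step 1: a finite measure $\pi$ on $\mathcal C_k$ with absolutely continuous marginals is concentrated on the ranges of countably many charts.* By exhaustion, it suffices to show that $\pi\ne0$ charges the range of one chart. After restriction, $\pi$ lives on a product satisfying (5.7) and has bounded marginal densities.

For a Borel set $S\subset\mathcal C_k$, let $w_i^S$ be the density of the $i$-th marginal of $\alpha_i\chi_S\pi$, and put $w_i:=w_i^{\mathcal C_k}$. Then $\sum_iw_i^S\in W$, so (5.8) yields $\|w_i^S\|\le c_0\|w_j^S\|$ for all $i,j$.

Fix $i\ne j$, and let $\pi_\omega$ be the conditional distribution of $\omega_j$ given $\omega_i=\omega$ under $\alpha_i\pi$. Summing over the cells $Q$ of a dyadic partition, we find
$$0<\|w_i\|^q\le c_0^q\sum_Q\|w_j^{\{\omega_j\in Q\}}\|^q\le c_0^{2q}\int w_i(\omega)^q\sum_Q\pi_\omega(Q)^q\,d\mu(\omega).$$
If $\pi_\omega$ were nonatomic for almost all $\omega\in\operatorname{supp}w_i$, the right-hand side would tend to zero under refinement, because $q>1$. Hence, $(\omega_i,\omega_j)$ lies with positive measure in the Borel set $\{(\omega,t)\mid\pi_\omega(\{t\})>0\}$, which has countable sections. Thus, $\omega_j$ is a Borel function of $\omega_i$ on a set of positive $\pi$-measure.

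Restricting $\pi$ and repeating this for all pairs gives a set $\Gamma$ of positive measure on which every coordinate projection is injective. Remove the $\pi$-null set where a marginal density of $\pi|_\Gamma$ vanishes. The rest is the range of a chart.

*Step 2: there is a countable list of charts such that*
$$R_\sigma y\ge0\text{ for all listed }\sigma\ \Longrightarrow\ \langle w,y\rangle\ge0\text{ for all narrow }w\in W. \tag{5.9}$$
By separability, it suffices to treat a single narrow $w$. For each dyadic partition, write $w=\sum_Iw_I$ by Lemma 5.2. Let $\Sigma$ be the standard simplex in $\mathbb R^N$. Place the mass $\int w_I$ at the point $(\omega,\alpha)\in\Omega^N\times\Sigma$ given by the midpoints of the cells in $I$ and the fractions of $\int w_I$ which they carry, padded with zero fractions. Let $\xi$ be a weak\* cluster point of these measures, and put $m(y):=\sum_i\alpha_iy(\omega_i)$.

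For continuous $y$ and $v\in\mathcal V$, the identities $\langle w_I,v\rangle=0$ yield
$$\int m(y)\,d\xi=\langle w,y\rangle,\qquad\int|m(y)|\,d\xi\le\langle w,|y-v|\rangle.$$
The first relation is an equality of measures on $\Omega$ and extends to all $y\in Y$. Consequently, $\int|m(v)|\,d\xi\le2\langle w,|y-v|\rangle$ for all continuous $y$. So $m(v)=0$ holds $\xi$-a.e. Almost every $m$ is therefore a sum of circuit relations.

For nonempty $I\subset\{1,\dots,N\}$, restrict $\xi$ to the set where $(\omega_i)_{i\in I}\in\mathcal C_{|I|}$ and $\alpha_i>0$ for $i\in I$, and project to $\mathcal C_{|I|}$. The resulting measure has absolutely continuous marginals, so Step 1 applies. If $R_\sigma y\ge0$ for all charts obtained in this way, then $m(y)\ge0$ holds $\xi$-a.e. This proves (5.9).

Delete each circuit which already occurs, as a set, in an earlier chart. This preserves (5.9).

*Step 3: almost every point lies in at most $\Delta:=N!\,n^N$ listed circuits, where $n>c_0^{2p}$ is a fixed integer.* Otherwise, each $\omega$ in a set $B$ of positive measure lies in $n$ listed circuits with a common pairwise intersection. This *kernel* contains $\omega$. It is a proper subset of a circuit and hence not dependent.

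By countability, we may shrink $B$ so that the charts involved, the positions of $\omega$ in them, and the pattern of coinciding points are fixed. The points of the sunflower are then given by transfers on $B$. After shrinking $B$ again, their images are disjoint and have total measure at most $\delta$, and the images of the kernel points have a free union.

Listing $\omega$ first, the $n$ circuits form charts on $B$ with stencils $R_1,\dots,R_n$. Put $w:=\sum_lR_l^*\chi_B\in W$, and let $u$ be its part outside the images of the kernel points. Then $w\ge n/c_0$ on $B$ and $\|u\|^q\le n\mu(B)$. In (5.1), freeness forces $w'=w$. Thus, $n/c_0\le c_0n^{1/q}$, contrary to the choice of $n$.

*Step 4: definition of $R$.* Delete the circuits meeting the exceptional null set from Step 3. Each remaining circuit meets fewer than $N\Delta$ others, and the circuits of a single chart are disjoint. Proceeding chart by chart, give each circuit the first of $N\Delta$ colors not used by an earlier circuit meeting it. This coloring is Borel. Circuits of equal size and color are disjoint, so their charts combine into one stencil.

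Let $R$ be the tuple of these stencils. Then $RA=0$, and (5.9) shows that $W_R$ contains all narrow elements of $W$. By (U) and Lemma 5.2,
$$W(E_0\cup F)\subset W_R\qquad\text{whenever }\mu(F)\le\delta. \tag{5.10}$$

A listed circuit $\sigma(\omega)$ meets finitely many others and contains none of them. So it is covered by a finite union of rational intervals which contains none of them. Let $B$ be the set of $\omega$ in a given chart for which a given union works. Then the only listed circuits contained in $E=\bigcup_i\sigma_i(B)$ are the $\sigma(\omega)$ with $\omega\in B$. Since $W(E)\subset W_R$, this gives (5.6).

*Step 5: verification of* (R2). Fix $\eta>0$ with $\mu(\{0<\bar s<\eta\})\le\delta/2$. For $\lambda\ge0$, put $M:=2\langle\lambda,\bar s\rangle/(\eta\delta)$. The part of $\lambda$ on $\{\bar s\ge\eta,\ \lambda\le M\}$ has norm at most $M$. The rest is supported in a set $E_0\cup F$ with $\mu(F)\le\delta$. By (U) and (5.10), there is a constant $C_1$ with
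$$\operatorname{dist}(\lambda,W_R)\le C_1(\|A^*\lambda\|+\langle\lambda,\bar s\rangle)\qquad\forall\lambda\ge0.$$

Let $y\in D_R$ with $\|y\|\le t/C_1$. Then $\langle\lambda,y\rangle\ge-t(\|A^*\lambda\|+\langle\lambda,\bar s\rangle)$ for all $\lambda\ge0$. By separation, there are $d$ with $\|d\|\le t$ for which $y+t\bar s-Ad\in D_R$ has an arbitrarily small negative part. Lemma 4.1 provides $y'\in D_R$ with
$$y'\le y+t\bar s-Ad,\qquad\|y'\|\le t/(2C_1).$$
Iterating with $t=\frac12,\frac14,\dots$ and summing proves (R2) with $\rho=1/(2C_1)$. ∎

## 6. Rigidity of the Nonlinear Constraints

So far, the stencils only annihilate $G'(\bar x)$. We must show that they are constant on the values of $G$. This is the step which fails for the finite-dimensional example in the introduction.

**Lemma 6.1.** *Let $U\subset X$ be an open ball, and let $g\colon U\to L^p(B)^m$ and $h\colon U\to L^p(B)$ be continuously Fréchet differentiable. Suppose that, for all $x\in U$, the operator $g'(x)$ is surjective and*
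$$\forall\varphi\in L^q_+(B)\ \exists\psi\in L^q(B)^m\colon\quad h'(x)^*\varphi=g'(x)^*\psi,\quad\operatorname{supp}\psi\subset\operatorname{supp}\varphi. \tag{6.1}$$
*If $h'$ vanishes at one point, then $h$ is constant.*

*Proof.* The case $m=0$ is trivial. Otherwise, $g'(x)^*$ is bounded below, locally uniformly in $x$. Hence, $\varphi\mapsto\psi$ extends to a bounded linear operator which depends continuously on $x$. It preserves supports, so it commutes with multiplication by characteristic functions and is a multiplication operator. Thus,
$$h'(x)d=\beta(x)\cdot g'(x)d$$
with a continuous mapping $\beta\colon U\to L^\infty(B)^m$. It suffices to prove that $\beta$ is locally constant.

*Step 1: locally, $h$ is a function of $g$.* Since $\ker g'(x)$ need not be complemented, we use Ekeland's principle. Fix $x_0\in U$. Choose $L,M,r>0$ such that, for $z,z'$ in the closed ball $B_{3r}(x_0)\subset U$,

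- every $y$ has a preimage under $g'(z)$ of norm at most $L\|y\|$,
- $\|g'(z)-g'(z')\|\le1/(4L)$, and
- $\|h'(z)d\|\le M\|g'(z)d\|$ for all $d$.

For $x,x'\in B_r(x_0)$ and $\eta>0$, consider on $B_{2r}(x')$ the bounded, continuous function
$$\theta(z):=M\|g(z)-g(x')\|-\|h(z)-h(x')\|+\eta\|z-x'\|.$$
For $z\ne x'$, there is $d$ with $g'(z)d=g(x')-g(z)$ and $\|d-(x'-z)\|\le\|x'-z\|/4$. For small $t>0$, the point $z+td$ stays in the ball, and
$$\theta(z+td)\le\theta(z)-\tfrac34\eta t\|z-x'\|+o(t)\le\theta(z)-\tfrac35\eta t\|d\|+o(t).$$
Ekeland's principle with slope $\eta/2$, started at $x$, must therefore return $x'$. Hence, $\theta(x)\ge\theta(x')=0$. Letting $\eta\to0$ gives $\|h(x)-h(x')\|\le M\|g(x)-g(x')\|$.

Consequently, $h=\Phi\circ g$ near $x_0$. By the Lyusternik–Graves theorem, each $y$ near $g(x)$ has a preimage at distance $O(\|y-g(x)\|)$ from $x$. It follows that $\Phi$ is defined and continuously Fréchet differentiable on an open ball $O$ around $y_0:=g(x_0)$, and that $\Phi'(g(x))$ is multiplication by $\beta(x)$.

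*Step 2: $\Phi$ is affine.* If $y,y'\in O$ agree on $Q\subset B$, integration along the segment shows that $\Phi(y)=\Phi(y')$ on $Q$. For $y\in O$, put $y_Q:=y_0+\chi_Q(y-y_0)\in O$. Differentiating $\chi_Q\Phi(y+te)=\chi_Q\Phi(y_Q+te)$ at $t=0$ gives $\chi_Q\Phi'(y)=\chi_Q\Phi'(y_Q)$. Since these are multiplication operators, every finite partition of $B$ satisfies
$$\|\Phi'(y)-\Phi'(y_0)\|\le\max_Q\|\Phi'(y_Q)-\Phi'(y_0)\|.$$
As $\mu$ is nonatomic and $p<\infty$, all $y_Q$ can be made arbitrarily close to $y_0$. Hence, $\Phi'(y)=\Phi'(y_0)$. ∎

**Proposition 6.2.** *Assume* (U) *for $T=A^*$. Then RZKCQ modulo stencils holds at $(\bar x,\bar b)$ in each of the following cases.*

*(i) For all $x$ near $\bar x$, the operator $G'(x)^*$ satisfies* (U) *with the same constants.*

*(ii) For all $x$ near $\bar x$, the operator $G'(x)-A$ is compact, and $G'(x)^*$ satisfies* (U) *with constants $\kappa_x,\delta_x$ which may depend on $x$.*

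*(iii) $G$ is real analytic near $\bar x$, and statement (d) of Theorem 3.4 holds.*

*Proof.* Take $R$ from Proposition 5.5. Only (R1) remains to be shown. For one of the sets $B$ from that proposition, put
$$h:=R_BG,\qquad g:=(J_{\sigma_1}G,\dots,J_{\sigma_{k-1}}G).$$
We show that $h$ is constant on a ball around $\bar x$ which does not depend on $B$. Note that $\|h'(x)\|\le\|G'(x)-A\|$.

Every $\lambda\in L^q(E)$ has a unique decomposition $\lambda=R_B^*\varphi+\sum_{i<k}J_{\sigma_i}^*\psi_i$. By (5.6), it satisfies
$$G'(x)^*\lambda=h'(x)^*\varphi+g'(x)^*\psi,\quad\|\varphi\|\le c_0\|\lambda\|,\quad\|\psi\|\le(1+c_0)\|\lambda\|. \tag{6.2}$$
If $\lambda\ge0$, then $\varphi\ge0$. If $\lambda$ is supported in $\bigcup_i\sigma_i(B')$, then $\varphi$ and $\psi$ are supported in $B'$.

Given $\psi$, the choice $\varphi:=c_0\sum_i|\psi_i|$ makes $\lambda$ nonnegative. Apply $(H_\kappa)$ at $\bar x$. Since $\lambda-\lambda'\in W(E)=R_B^*L^q_+(B)$, the element $\lambda'$ has the same component $\psi$. Thus,
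$$\|\psi\|\le(1+c_0)\kappa\,\|g'(\bar x)^*\psi\|.$$
So $g'(x)$ is surjective on an open ball $U$ around $\bar x$ on which $2(1+c_0)\kappa\|G'(x)-A\|\le1$. We take $U$ small enough for the respective assumption to hold on it.

(i) Let $x\in U$ and $\varphi\ge0$. Apply $(H_\kappa)$ for $G'(x)^*$ to $\lambda=R_B^*\varphi$, and decompose $\lambda'$ by (6.2). This gives
$$h'(x)^*\varphi=h'(x)^*\varphi^1+g'(x)^*\psi^1,$$
where $\varphi^1\ge0$ and $\psi^1$ are supported in $\operatorname{supp}\varphi$. Both have norm at most $(1+c_0)\kappa\|h'(x)^*\varphi\|\le\|\varphi\|/2$. Repeating this with $\varphi^1$ and summing the resulting $\psi^j$ proves (6.1). By Lemma 6.1, $h$ is constant on $U$.

(ii) Now $h'(x)=R_B(G'(x)-A)$ is compact, so $\|\chi_{B'}h'(x)\|\to0$ as $\mu(B')\to0$. For fixed $x\in U$, partition $B$ into finitely many sets $B'$ with
$$\mu\Big(\bigcup_i\sigma_i(B')\Big)\le\delta_x,\qquad2(1+c_0)\kappa_x\|\chi_{B'}h'(x)\|\le1.$$
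The iteration from (i) works on each $B'$. Adding the results gives (6.1), and Lemma 6.1 applies again.

(iii) Before constructing $R$, decrease $\delta$ and choose $\eta>0$ such that (d) covers all bounds
$$b_F:=G(\bar x)+(\bar s+\eta)\chi_{\Omega\setminus F},\qquad\mu(F)\le\delta.$$
Suppose that $h$ is not constant on a ball on which $G$ equals its Taylor series at $\bar x$. Let $P$ be the first nonzero homogeneous term of $h(\bar x+\cdot)-h(\bar x)$. Its degree $l$ is at least two.

Fix $d\in X$ and $\varphi\ge0$. Put $F:=\bigcup_i\sigma_i(\operatorname{supp}\varphi)$, $x_t:=\bar x+td$, and $\lambda_t:=t^{1-l}R_B^*\varphi\ge0$. As $t\searrow0$,
$$G'(x_t)^*\lambda_t=t^{1-l}h'(x_t)^*\varphi\to P'(d)^*\varphi$$
in norm, and
$$\langle\lambda_t,b_F-G(x_t)\rangle=t^{1-l}\langle\varphi,h(\bar x)-h(x_t)\rangle=O(t).$$
By s-AKKT regularity, $P'(d)^*\varphi\in\mathcal M_{b_F}(\bar x,0)=A^*\Lambda(F)$. In view of (6.2), this gives $P'(d)^*\varphi=g'(\bar x)^*\psi$ with $\operatorname{supp}\psi\subset\operatorname{supp}\varphi$.

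Thus, Lemma 6.1 applies to $P$ and the linear surjection $g'(\bar x)$. Since $P'(0)=0$, it yields $P=0$, a contradiction. ∎

*Proof of Theorem 3.3.* By Proposition 4.2, only (c) ⇒ (a) remains. Choose $\delta,\eta>0$ small, and let $x$ be near $\bar x$. For $\mu(F)\le\delta$ and $\nu\in\Lambda(E_0\cup F)$, the bound
$$b:=G(x)+(\bar s+\eta)\chi_{\Omega\setminus\operatorname{supp}\nu}$$
is close to $\bar b$, uniformly in $F$ and $\nu$. The point $x$ minimizes $f:=-\langle\nu,G(\cdot)\rangle$ over $\mathcal F_b$. By (c), there is $\nu'\in\Lambda(\operatorname{supp}\nu)$ with $G'(x)^*\nu'=G'(x)^*\nu$ and $\|\nu'\|\le\kappa\|G'(x)^*\nu\|$.

Hence, Lemma 5.1(ii) applies to each $\lambda\in\Lambda(E_0\cup F)$ with any $n>\kappa\|G'(x)^*\lambda\|$. By weak compactness, $G'(x)^*$ satisfies (U) with the constants $\kappa,\delta$. Proposition 6.2(i) gives (a). ∎

*Proof of Theorem 3.4.* Theorem 3.3 gives (a) ⇒ (d). The converse follows from Corollary 5.4 and Proposition 6.2(iii). ∎

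*Proof of Theorem 3.5.* Since (c) is an open condition, so is (a). Let $(\bar x,\bar b)\in\mathcal O$, and let $U$ be an arbitrarily small open ball around $\bar x$ with $(x,G(x)+\bar s)\in\mathcal O$ for all $x\in U$. By Corollary 5.4, $U$ is the union of the sets
$$U_n:=\{x\in U\mid G'(x)^*\text{ satisfies (U) with }\kappa=n,\ \delta=1/n\}.$$
Proposition 6.2(ii) now proves the assertion on compact differences.

The sets $U_n$ are closed in $U$, as one sees by taking weak limits of the elements $\lambda'$. By Baire's theorem, some $U_n$ has an interior point $x$. Proposition 6.2(i) gives (a) at $(x,G(x)+\bar s)$, which proves density. ∎

## 7. A Consequence and Two Examples

If no stencil can annihilate the derivative, nothing beyond RZKCQ is left. Here, $\Omega$ carries its original topology.

**Corollary 7.1.** *Let $(\bar x,\bar b)$ be a feasible pair. Suppose that, for every finite set $S\subset\Omega$, some element of $G'(\bar x)X$ has a continuous representative which is positive on $S$. Then RZKCQ holds at $(\bar x,\bar b)$ if and only if GCQ holds at $(\bar x,b)$ for all $b\ge G(\bar x)$ near $\bar b$. The same is true with s-AKKT regularity in place of GCQ.*

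*Proof.* RZKCQ implies both properties by Theorem 3.3. Conversely, Corollary 5.4 and Proposition 5.5 give $R$ with $RA=0$ and (R2). By Lindelöf's theorem, countably many continuous functions in $AX$ suffice for all finite sets $S$. No stencil on a set of positive measure annihilates all of them. Hence, $D_R=Y$, and (R2) is RZKCQ. ∎

The following examples, with $Y=L^2(0,1)$, show that neither AKKT regularity nor analyticity can simply be relaxed in Theorem 3.4.

**Example 7.2** (GCQ does not suffice). Let $X:=Y^3$ and
$$G(u_1,u_2,u_3):=\sum_{i=1}^3\|u_i\|^2u_i.$$
The derivative is surjective away from the origin. The zero set of $G$ is a symmetric cone containing $(u,-u,0)$, $(u,0,-u)$, and $(u,u,-2^{1/3}u)$ for all $u$, so it spans $X$. For every $b\ge0$, the polar of the weak tangent cone at the origin is therefore $\{0\}=\mathcal M_b(0,0)$.

Thus, GCQ holds at all feasible pairs. However, the multipliers at $(x,G(x))$ with $x\neq0$ are unique, and $G'(x)\to0$ as $x\to0$. So (c) fails at $(0,0)$.

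**Example 7.3** (Continuous differentiability does not suffice). Let $X:=L^2(\mathbb R;Y)$, and fix $\phi\in C_c^\infty(\mathbb R)$ with $\|\phi\|_{L^2}=1$. Define $G(0):=0$ and, for $x\ne0$,
$$G(x):=\frac{S(\tau(x))x}{\tau(x)},\qquad S(\tau)x:=\int\phi(t-\tau)x(t)\,dt,\qquad\tau(x):=\log\log\Big(16+\frac1{\|x\|}\Big).$$
Since $\|x\|\,\|\tau'(x)\|\to0$, we have $\|\tau(x)G'(x)-S(\tau(x))\|\to0$ as $x\to0$. Hence, $G$ is continuously differentiable with $G'(0)=0$. Each $S(\tau)^*$ is an isometry, so $G'(x)$ is surjective for small $x\neq0$.

Let $0\ne x_k\to0$, and let $v_k=G'(x_k)^*\lambda_k$ be bounded. Then $\lambda_k/\tau(x_k)$ is bounded, and $v_k\rightharpoonup0$ because the translates of $\phi$ escape to infinity. So all feasible pairs near $(0,0)$ are sw-AKKT regular. Nevertheless, (c) fails at $(0,0)$ for the same reason as in Example 7.2.

## 8. Final Remarks

For analytic inequality constraints in $L^p$, AKKT regularity which persists under changes of the bounds goes beyond RZKCQ in exactly one way: it tolerates linear stencil identities, such as the one between the two sides of a box constraint. For continuously differentiable constraints, the same holds on an open, dense set, but not necessarily at every point.

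The perturbation of $b$ is an essential hypothesis, and no characterization is claimed for a single fixed bound. Additional abstract constraints, the cases $p\in\{1,\infty\}$, and two-norm settings are not treated. In the latter, nonlinear superposition operators are differentiable, so it is natural to ask for a version of Theorem 3.3 with nonlinear stencils.
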